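# A tight $\Omega(T^4)$ bound on linear formulations and (min,+) programs for the single-item lot sizing problem with capacities, minimum order quantities and dynamic time windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-item lot sizing over $T$ periods, where each lot has a size between $L$ and $U$ and two consecutive lots are separated by at least $Q$ and at most $R$ idle periods. Hellion, Mangione and Penz solved this problem for concave costs by shortest paths in $O(T^9)$ time, and in $O(T^7)$ time for positive demands. They asked what can be gained when the costs are fixed plus linear. We answer this question for exact linear formulations and for dynamic programs that only add and take minima. For every fixed pair $0\le Q<R$, the worst-case size of both is $\Theta(T^4)$. The lower bound needs no complexity assumption. It holds with positive, polynomially bounded demands, nonnegative production costs and no storage cost. When $Q=R$, a formulation of size $O(T)$ exists. Algorithms that branch on comparisons between costs are not covered by the lower bound.

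**Keywords:** Lot-sizing, lower bound, extended formulation, minimum order quantity, dynamic time window

## 1 Introduction

This paper concerns the capacitated lot sizing problem with a minimum order quantity and dynamic time windows (CLSP-MOQ-DTW). Known demands must be met over $T$ periods, without backlog, by lots whose sizes lie between two constants $L$ and $U$. Each lot opens a window for the next one, which must follow after at least $Q$ and at most $R$ idle periods. In their report [10], Hellion, Mangione and Penz gave an $O(T^9)$ algorithm for concave costs, and an $O(T^7)$ algorithm when every demand is positive. They closed by asking whether fixed plus linear costs allow a lower complexity.

Without windows, the exponents have decreased steadily. For a constant capacity, the $O(T^4)$ algorithm of Florian and Klein [8] was improved to $O(T^3)$ for linear storage costs by van Hoesel and Wagelmans [19]. With a minimum order quantity, Hellion *et al.* [9] obtained $O(T^6)$. The work of Ou [15] on piecewise linear costs corresponds to $O(T^4\log T)$ in this case, and Papadopoulos [16] recently reached $O(T^4)$ expected time for concave costs. Mehiri *et al.* [14] give a general treatment of dynamic programming over cumulative production levels.

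A parallel line of research looks for small linear programs that solve a lot sizing problem for all costs. The constant capacity problem has one of size $O(T^3)$ (see Pochet and Wolsey [17]), and Wolsey [20] studied formulations for production and delivery time windows. Martin *et al.* [13] showed how dynamic programs yield such formulations.

Lower bounds on formulations go back to Yannakakis [21]. For a polytope of dimension $O(T)$, the classical fooling set method cannot give more than $O(T^2)$ [7]. Stronger polynomial bounds have been found for other polytopes, for example by Kwan *et al.* [12] and, for spanning trees, in the preprint [22]. We know of no earlier nontrivial lower bound on formulations of the CLSP-MOQ-DTW.

We show that, for fixed $Q<R$ and fixed plus linear costs, the best exponent is exactly 4. This holds both for linear formulations and for (min,+) programs, the class to which the shortest path method of [10] belongs. The upper bound combines known ideas, and our contribution is the lower bound. Section 2 defines the problem and the two models. Section 3 proves that certain polytopes defined by linear forms need a number of inequalities proportional to their number of vertices. Section 4 obtains such a polytope, with $\Omega(T^4)$ vertices, from a lot sizing instance. Section 5 gives the matching formulation, and Section 6 concludes.

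## 2 Problem description and notations

### 2.1 Description

An *instance* consists of demands $d_1,\dots,d_T\ge0$, bounds $0\le L\le U$ and integers $0\le Q\le R<T$. We write $D_t=d_1+\dots+d_t$ and $r=R+1$. The *gap* between consecutive lots in periods $t<t'$ is $t'-t$, and it must lie between $Q+1$ and $r$. As in [10], the initial stock is zero and the final stock is free.

The costs are kept separate from the instance. A lot of size $X$ in period $t$ costs $f_t+c_tX$, with $f_t,c_t\ge0$. Linear storage costs can be absorbed into the $c_t$, up to a constant, so we omit them.

### 2.2 Mathematical formulation

With production $X_t$, set-up indicator $Y_t$ and stock $I_t$, the model of [10] reads:

$$\min \sum_{t=1}^T (f_tY_t+c_tX_t)\tag{1}$$
$$I_t=X_1+\dots+X_t-D_t\ge0\qquad 1\le t\le T\tag{2}$$
$$LY_t\le X_t\le UY_t,\quad Y_t\in\{0,1\}\qquad 1\le t\le T\tag{3}$$
$$Y_t+\dots+Y_{t+R}\ge1\qquad 1\le t\le T-R\tag{4}$$
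$$Y_t+\dots+Y_{t+Q}\le1\qquad 1\le t\le T-Q\tag{5}$$

A *plan* is a solution $(X,Y)$ of (2)–(5). We only consider feasible instances, and $P\subset\mathbb R^{2T}$ denotes the convex hull of the plans.

The *size* of a linear system is its number of inequalities. The *extension complexity* $\mathrm{xc}(\Pi)$ of a polytope $\Pi$ is the least size of a polyhedron that has $\Pi$ as an affine image. It does not increase when $\Pi$ is replaced by a nonempty face or by an affine image.

**Definition 1.** *Exact formulations.* An exact formulation of an instance is a polyhedron $E$ with an affine map $\pi:E\to\mathbb R^{2T}$ such that (1) has the same minimum over $\pi(E)$ and over $P$, for all nonnegative costs.

**Definition 2.** *(min,+) programs.* A (min,+) program for an instance is a sequence of values. Each value is a linear form in the costs, the sum of two earlier values, or the minimum of two earlier values. The last value must equal the optimum for all nonnegative costs.

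Both objects may depend on the instance in any way, but not on the costs. Definition 2 is the tropical circuit model [11] with arbitrary linear forms as inputs. It includes shortest path computations in acyclic graphs built from the instance. The next property is essentially that of [13].

**Property 1.** *A (min,+) program with $N$ minimum operations gives an exact formulation of size $2N$.*

*Proof.* Introduce a variable for each value. Write the linear forms and the sums as equations, and replace $g=\min(g',g'')$ by $g\le g'$ and $g\le g''$. By monotonicity, the maximum of the last variable is the output of the program. The costs appear only in the right-hand sides, and they appear linearly. The dual program therefore has a feasible region independent of the costs, and an objective of the form (1) evaluated at a linear image of the dual variables. Its only inequalities are $2N$ sign constraints. □

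**Property 2.** *Let $F_0$ be the optimal face of $P$ for a cost vector whose entries are all positive. Every exact formulation has size at least $\mathrm{xc}(F_0)$.*

*Proof.* The polyhedra $\pi(E)+\mathbb R_+^{2T}$ and $P+\mathbb R_+^{2T}$ have the same infimum in every direction, so they are equal. On either sum, the minimizers of a positive cost vector are its minimizers on the first summand. Hence the optimal face of $E$ is mapped onto $F_0$. □

## 3 A lower bound for intersecting systems of linear forms

**Definition 3.** *Intersecting systems.* Let $\ell_1,\dots,\ell_s$ be integer linear forms on $\mathbb Z^m$, the first $m$ being the coordinates, and let $p$ be a prime. For $v\in\mathbb F_p^m$, put $\operatorname{supp}v=\{j:\ell_j(v)\ne0\text{ in }\mathbb F_p\}$. The system is *intersecting* if the supports of any two nonzero vectors meet.

In other words, the forms generate an intersecting code [3]. For $x\in\mathbb Z^m$, let $\chi(x)$ be the 0/1 vector whose entry $(j,g)$ is 1 exactly when $\ell_j(x)=g$. For a finite set $V\subset\mathbb Z^m$, put
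$$\Pi(V)=\operatorname{conv}\{\chi(x):x\in V\}.$$
This polytope has $|V|$ vertices. In this section, an intersecting system is fixed, and constants depend only on it.

We construct a random face that avoids a given vertex but is likely to meet any large, well-spread set containing that vertex. The combination of sunflowers [6] with random tests comes from monotone circuit lower bounds [1, 18]. Random dilations modulo 1 were used by Erdős [5] to find sum-free sets.

Let $\|\cdot\|$ be the distance to the nearest integer, maximized over the coordinates for a vector. Let $\kappa$ be the largest sum of absolute coefficients of a form $\ell_j$. Put
$$\varepsilon=\frac1{3p\kappa},\qquad \eta=\frac\varepsilon\kappa,\qquad J=(s+1)m+1,\qquad \Gamma=\mathbb F_p^m\setminus\{0\}.$$
A real number $\xi$ *rounds to* $a\in\mathbb F_p$ if $\|\xi-a/p\|\le\varepsilon$. It rounds to at most one element.

**Remark 1.** Let $v\in\mathbb R^m$. If $\|v-a/p\|\le\eta$ for some $a\in\mathbb F_p^m$, then each $\ell_j(v)$ rounds to $\ell_j(a)$. Conversely, suppose that each $\ell_j(v)$ rounds to some $a_j$, and put $a=(a_1,\dots,a_m)$. Then $\|(a_j-\ell_j(a))/p\|\le(\kappa+1)\varepsilon<1/p$, so $a_j=\ell_j(a)$ for all $j$.

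For each *round* $i=1,\dots,J$ and each $\tau\in\Gamma$, draw $\theta_{i\tau}$ uniformly in $[0,1)$, independently. The *labels* of form $j$ are 0 and those $\tau\in\Gamma$ with $j\in\operatorname{supp}\tau$. For form $j$ and in round $i$, an integer $g$

- *matches* label 0 if $\theta_{i\tau}g$ rounds to 0 for every $\tau\in\Gamma$;
- *matches* label $\tau$ if $\theta_{i\tau}g$ rounds to $\ell_j(\tau)$, and $\theta_{i\tau'}g$ rounds to 0 for every $\tau'\neq\tau$.

It *carries* a label if it matches that label in all but at most $m$ rounds. Since $J>2m$, it carries at most one. Define
$$w_j(g)=\begin{cases}0&\text{if $g$ carries label }0,\\ 1/|\operatorname{supp}\tau|&\text{if $g$ carries label }\tau\in\Gamma,\\ -s&\text{if $g$ carries no label,}\end{cases}\qquad w(z)=\sum_{j=1}^sw_j(\ell_j(z)).$$

The *type* of a nonzero $z\in\mathbb Z^m$ is the residue of $z/\gcd(z)$ modulo $p$, which lies in $\Gamma$. A vector $z$ of type $\tau$ *passes* round $i$ if
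$$\|\theta_{i\tau}z-\tau/p\|\le\eta\quad\text{and}\quad\|\theta_{i\tau'}z\|\le\eta\ \text{ for all }\tau'\ne\tau.\tag{6}$$

**Property 3.** *For every outcome of the draw, $w(0)=0$ and $w\le1$ on $\mathbb Z^m$. If $z\ne0$ passes all but at most $m$ rounds, then $w(z)=1$.*

*Proof.* The integer 0 carries label 0, so $w(0)=0$. If some $\ell_j(z)$ carries no label, then $w(z)<0$. Otherwise, since $J>sm$, there is a round $i$ in which all $s$ integers $\ell_j(z)$ match their labels.

Suppose that $\tau\in\Gamma$ occurs among these labels. By Remark 1 applied to $\theta_{i\tau}z$, the set of forms with label $\tau$ is the support of a nonzero vector. Two different nonzero labels would thus give disjoint supports, which is impossible. So at most one nonzero label $\tau$ occurs. It occurs only on forms in $\operatorname{supp}\tau$, and hence $w(z)\le1$.

Finally, let $z$ have type $\tau$ and pass all but at most $m$ rounds. By Remark 1, $\ell_j(z)$ carries $\tau$ for $j\in\operatorname{supp}\tau$ and carries 0 for the other $j$. Thus $w(z)=1$. □

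To estimate the probability of (6), put $\beta=\frac14\lceil2/\eta\rceil^{-m}$, and let $\theta$ be uniform in $[0,1)$. For every $z\in\mathbb Z^m$,
$$\Pr(\|\theta z\|\le\eta/2)\ge4\beta .$$
Indeed, cut the torus $\mathbb R^m/\mathbb Z^m$ into $\lceil2/\eta\rceil^m$ equal cubes. One of them contains $\theta z$ with probability at least $4\beta$. Choose $\theta_0$ with $\theta_0z$ in that cube, and replace $\theta$ by $\theta-\theta_0$.

Take a continuous function $\psi_0$ from the torus to $[0,1]$ that equals 1 for $\|v\|\le\eta/2$ and 0 for $\|v\|\ge\eta$. By the Weierstrass theorem, there is a real trigonometric polynomial $\psi$ with $\psi_0-2\beta\le\psi\le\psi_0$. Then
$$|\psi|\le1,\qquad \psi(v)\le0\ \text{ if }\|v\|>\eta,\qquad \mathbb E\,\psi(\theta z)\ge2\beta\ \text{ for all }z\in\mathbb Z^m.\tag{7}$$
Let $\Phi$ be a finite set of integer linear forms that contains the frequencies of $\psi$ and the coordinates.

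**Definition 4.** *Sunflowers.* A finite set $S\subset\mathbb Z^m$ is a sunflower if each $u\in\Phi$ is constant or injective on $S$.

**Property 4.** *For every integer $\sigma\ge1$, a finite set $W\subset\mathbb Z^m$ with more than $(|\Phi|\sigma)^m$ points contains a sunflower with more than $\sigma$ points.*

*Proof.* We show by induction on $e$ that $|W|>(|\Phi|\sigma)^e$ suffices when $W$ has affine dimension at most $e$. The case $e=0$ is vacuous.

For $e\geq1$, let $\Phi'$ consist of the forms of $\Phi$ that are not constant on $W$. This set is nonempty because $|W|\ge2$. Take a maximal $S\subseteq W$ on which all forms of $\Phi'$ are injective. It is a sunflower. If $|S|\le\sigma$, then by maximality $W$ is covered by the at most $|\Phi|\sigma$ hyperplanes $\{y:u(y)=u(x)\}$ with $u\in\Phi'$ and $x\in S$. One of them contains more than $(|\Phi|\sigma)^{e-1}$ points of $W$. These points have affine dimension at most $e-1$, and the induction hypothesis applies. □

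**Property 5.** *Let $x$ belong to a sunflower $S$. Let $Z\subseteq(S-x)\setminus\{0\}$ be a nonempty set of vectors of the same type $\tau$, and let $a\in\{0,\tau/p\}$. With probability at least $1-|\Phi|^2/(\beta^2|Z|)$, at least $\beta|Z|$ vectors $z\in Z$ satisfy $\|\theta z-a\|\le\eta$.*

*Proof.* Put $\xi_z=\psi(\theta z-a)$. Modulo 1, the point $a$ is a real multiple of $z$, since $\tau/p\equiv z/(p\gcd z)$. Shifting $\theta$ and using (7) gives $\mathbb E\,\xi_z\ge2\beta$.

As a function of $\theta$, $\xi_z$ has its frequencies among the integers $u(z)$, $u\in\Phi$. Hence $\xi_z$ and $\xi_{z'}$ are uncorrelated unless $u(z)=u'(z')\ne0$ for some $u,u'\in\Phi$. In that case $u'$ is not constant on $S$, so it is injective, and $(z,u,u')$ determines $z'$. The variance of $\sum_z\xi_z$ is therefore at most $|\Phi|^2|Z|$. By Chebyshev's inequality, $\sum_z\xi_z\ge\beta|Z|$ with the stated probability. By (7), this sum is at most the number of vectors to be counted. □

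**Property 6.** *There is a constant $C$ such that, for every sunflower $S$ and every $x\in S$,*
$$\Pr\big(w(y-x)<1\text{ for all }y\in S\big)\le C|S|^{-(m+1)}.$$

*Proof.* We may assume $|S|\ge2$. Let $Z_0$ consist of the vectors of the most frequent type in $(S-x)\setminus\{0\}$, so that $|Z_0|\ge|S|/(2|\Gamma|)$.

In round $i$, start from $Z_{i-1}$ and reveal the $|\Gamma|$ random numbers one at a time. After each one, discard the vectors that violate the corresponding condition of (6). If some step keeps less than a fraction $\beta$ of the current set, stop the round, call it *bad*, and put $Z_i=Z_{i-1}$. Otherwise let $Z_i$ be the set of survivors.

Every set to which a step is applied has at least $\beta^{J|\Gamma|}|Z_0|$ elements. By Property 5, conditionally on the earlier rounds, a round is bad with probability at most $C'/|S|$, for a constant $C'$. More than $m$ rounds are therefore bad with probability at most $2^J(C'/|S|)^{m+1}$. The set $Z_J$ is nonempty, and its elements pass every round that is not bad. Property 3 completes the proof. □

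**Theorem 1.** *For every intersecting system there is a constant $\gamma>0$ such that $\mathrm{xc}(\Pi(V))\ge\gamma|V|$ for every finite $V\subset\mathbb Z^m$ with $|V|\ge2$.*

*Proof.* We use the covering argument of [21]. Let $\Pi(V)$ be the image of a polyhedron with $N$ inequalities. Choose a preimage of each $\chi(x)$, and let $V_k$ be the set of $x$ whose preimage satisfies inequality $k$ strictly.

If a face $G$ avoids $\chi(x)$, then some $V_k$ contains $x$ and contains no $y$ with $\chi(y)\in G$. For nonempty $G$, this holds because the preimage of $G$ is a face, defined by making some inequalities tight. Applying this to a vertex other than $\chi(x)$ shows that $x$ lies in some $V_k$, which settles the case of empty $G$.

For fixed $x$, the number $w(y-x)$ is a linear function of $\chi(y)$. By Property 3, the equation $w(y-x)=1$ defines a face that avoids $\chi(x)$. Let $\sigma_k(x)$ be the largest size of a sunflower $S$ with $x\in S\subseteq V_k$. The previous paragraph and Property 6 give, for every $x\in V$,
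$$1\le\sum_{k:\,x\in V_k}\Pr\big(w(y-x)<1\text{ for all }y\in V_k\big)\le C\sum_{k:\,x\in V_k}\sigma_k(x)^{-(m+1)}.\tag{8}$$
By Property 4, at most $(|\Phi|\sigma)^m$ points of $V_k$ have $\sigma_k(x)\le\sigma$. Grouping the points according to $2^i\le\sigma_k(x)<2^{i+1}$, we get
$$\sum_{x\in V_k}\sigma_k(x)^{-(m+1)}\le\sum_{i\ge0}(|\Phi|2^{i+1})^m\,2^{-i(m+1)}=2(2|\Phi|)^m .$$
Summing (8) over $x$ yields $|V|\le2C(2|\Phi|)^mN$. □

## 4 An $\Omega(T^4)$ lower bound when $Q<R$

We apply Theorem 1 with $m=4$. For $(x_0,\dots,x_3)\in\mathbb Z^4$, put $x_4=-(x_0+\dots+x_3)$, and consider the ten forms
$$x_i\quad\text{and}\quad 2x_i-x_{i+1}\qquad(i\bmod5).\tag{9}$$

**Property 7.** *The system (9) is intersecting for $p=11$.*

*Proof.* Suppose that two nonzero vectors $v,v'$ have disjoint supports. One of them, say $v$, has $2v_i-v_{i+1}\ne0$ for at most two indices. The cycle of indices then splits into two arcs, of lengths $h$ and $5-h$ with $1\le h\le4$, along each of which $v$ doubles at every step. If $a$ and $b$ are the first entries of the arcs, then $(2^h-1)a+(2^{5-h}-1)b=0$. The numbers $1,3,7,15$ are nonzero modulo 11 and $v\ne0$, so $a$ and $b$ are both nonzero. Thus every $v_i$ is nonzero, which forces $v'=0$, a contradiction. □

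We now build an instance whose plans display the ten values (9). The stock acts as a number with three digits. The leading digit passes $x_i$ from one part of the horizon to the next, the middle digit accumulates $\sum x_i$, and the last digit remembers $x_0$ in order to close the cycle.

Assume $Q<R$, so that gaps of $r-1$ and $r$ are both allowed. Assume also $T\ge800r^2$, and put
$$n=\lfloor T/(50r^2)\rfloor\ge16,\qquad M=40n^2r^2,\qquad L=M+3n,\qquad U=L+2M.$$

**Definition 5.** *Segments.* The horizon is cut into segments of four kinds. Each has a total demand and some *intended* lots.

- A *free segment* has $r$ periods and demand $L$. It has one lot, in its first period, of any size in $[L,U]$.
- A *head* has periods numbered $0,\dots,2r-2$ and demand $2L$. It has lots of size $L$ in periods $0$ and $r$.
- A *cell* has $r$ periods and a demand specified below. It has one lot, which is either *early* (first period, size $U$) or *late* (second period, size $L$).
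- A *unit* has periods numbered $-r,\dots,r^2-1$ and demand $(r+1)L$. All its lots have size $L$, and two are in periods $-r$ and $0$. In a *sparse* unit, the others are in periods $r,2r,\dots,(r-1)r$. In a *dense* unit, they are in periods $\alpha_1,\dots,\alpha_r$, where $\alpha_i=i(r-1)$ for $i<r$ and $\alpha_r=r^2-r+1$.

Every period of a segment has demand 1, except the last, which receives the remainder. The remainder is positive, since each segment has demand at least $L>r^2+r$. Heads and sparse units leave the stock unchanged, and a dense unit raises it by $L$.

**Definition 6.** *Blocks.* A *free block* consists of $2n$ free segments. A *switch* is a head followed by $2n$ cells of equal demand. A *counter* consists of $2n$ units.

The instance is the sequence
$$\text{free block},\ A_0,\ (K_0,B_0,Z_0,A_1),\ \dots,\ (K_4,B_4,Z_4,A_5),\ \text{free block},$$
with the following data. An extra demand is added to the last period of its block.

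| Block | Kind | Demand per cell | Extra demand |
|---|---|---|---|
| $A_0,\ A_5$ | switch | $L+M-1$ | 0 |
| $A_1,\dots,A_4,\ B_0,\dots,B_4$ | switch | $L+M$ | 0 |
| $Z_0,\dots,Z_3$ | switch | $L$ | $2nM$ |
| $Z_4$ | switch | $L$ | $2nM+15n^2+2n$ |
| $K_0,\dots,K_4$ | counter | – | $nM$ |

These blocks occupy at most $4nr+64nr+10n(r^2+r)\le50nr^2\le T$ periods. We extend the last free block to period $T$ with further free segments, the final one possibly truncated but still of demand $L$. We then add an extra demand $2n(M+1)$ in period $T$. All demands are positive integers of order $O(T^3)$, and $U=O(T^2)$.

**Property 8.** *The plans that use only intended lots and have $I_T=0$ are exactly the plans of a face $F_1$ of $P$. If $F_1$ is nonempty, it lies in the optimal face for a positive cost vector.*

*Proof.* Call a period *forbidden* if Definition 5 never places a lot in it. Consider the following windows of $r$ periods:

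- each cell and each complete free segment;
- the window ending in the first period of the truncated segment, if there is one;
- $[0,r-1]$ and $[1,r]$ in each head;
- $[-r,-1]$ and $[-r+1,0]$ in each unit;
- $[(i-1)r+1,ir]$ and $[\alpha_i+1,\alpha_i+r]$ in each unit, for $1\le i<r$.

These windows cover all the periods that are not forbidden. Add up their inequalities (4), the inequalities $Y_t\ge0$ of the forbidden periods, and $\sum_tX_t\ge D_T$. The result is a valid inequality with a positive coefficient on every variable. A plan makes it tight exactly when $I_T=0$, no forbidden period is used, and each listed window holds one lot.

In a unit, we have
$$0<\alpha_1<r<\alpha_2<2r<\dots<(r-1)r<\alpha_r<r^2,\qquad \alpha_{i+1}-\alpha_i\le r.$$
The last family of windows therefore gives $Y_{\alpha_i}+Y_{ir}=1$ and $Y_{ir}+Y_{\alpha_{i+1}}=1$ for $1\le i<r$. These equations say precisely that the unit is sparse or dense. The other windows give the remaining intended positions directly. The intended sizes are obtained by making the appropriate sides of (3) tight. □

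In a plan of $F_1$, an early cell cannot be followed by a late cell, since the gap would be $r+1$. A switch thus has $n+a$ late cells followed by $n-a$ early cells, for an integer $a\in[-n,n]$ that we call its *value*. A counter has *value* $k$ if it has $n+k$ dense units. The values of $A_i,B_i,Z_i,K_i$ are written $a_i,b_i,z_i,k_i$.

**Remark 2.** Let $e_j$ be the set-up variable of the first period of cell $j$ of a switch, and put $e_0=0$ and $e_{2n+1}=1$. The indicator that the switch has value $a$ is $e_{n+a+1}-e_{n+a}$. Hence *every* function of the value of a switch is an affine function of the plan on $F_1$. The indicator that a unit is dense is $Y_{\alpha_1}$, so the value of a counter is affine too.

**Property 9.** *There is a face $F$ of $F_1$ such that, for every plan of $F$, there are integers $x_0,\dots,x_4$ of sum zero with*
$$a_i=2x_i,\qquad k_i=-2x_i,\qquad b_i=-4x_i,\qquad z_i=2x_i-x_{i+1}\qquad(0\le i\le4),\tag{10}$$
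*where $x_5=x_0$ and $a_5=a_0$.*

*Proof.* We repeatedly take an affine function that is nonnegative on the plans of the current face, and require it to vanish. Put
$$\mu_i=n-a_0+3n\sum_{l<i}(n+k_l),\qquad\text{so that}\qquad0\le\mu_i\le2n+30n^2<M\quad(0\le i\le5).$$

*The first switch.* In $A_0$, a late cell lowers the stock by $M-1$ and an early cell raises it by $M+1$. The stock after the late cells is the entering stock minus $(n+a_0)(M-1)$. This is affine and nonnegative, and we require it to vanish. Then $A_0$ ends with stock $(n-a_0)M+\mu_0$.

*The five stages.* Suppose that $A_i$ ends with stock $(n-a_i)M+\mu_i$. Then $K_i$ ends with stock $(n-a_i+k_i)M+\mu_{i+1}$. In $B_i$, a late cell removes $M$ and an early cell adds $M$. The stock after its late cells is thus
$$(k_i-a_i-b_i)M+\mu_{i+1}.$$
Since this is nonnegative and $\mu_{i+1}<M$, the integer $k_i-a_i-b_i$ is nonnegative. We require
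$$b_i=k_i-a_i.\tag{11}$$
Now $B_i$ ends with stock $(n-b_i)M+\mu_{i+1}$. In $Z_i$, a late cell leaves the stock unchanged and an early cell adds $2M$. For $i<4$, $Z_i$ therefore ends with stock $(n-b_i-2z_i)M+\mu_{i+1}$. The argument used for $B_i$ applies to $A_{i+1}$, and we require
$$a_{i+1}=-b_i-2z_i.\tag{12}$$
Then $A_{i+1}$ ends with stock $(n-a_{i+1})M+\mu_{i+1}$, and the induction continues.

*The last switch.* Taking the larger extra demand of $Z_4$ into account, the stock after the late cells of $A_5$ is
$$(-b_4-2z_4-a_5)M+3n\sum_{i=0}^4k_i+(a_5-a_0).$$
We require it to vanish. The sum of the last two terms has absolute value at most $15n^2+2n<M$, and $|a_5-a_0|<3n$. So each of the three terms is zero. This gives (12) for $i=4$, together with $\sum k_i=0$ and $a_5=a_0$.

*Tying the counters to the switches.* Let $W_i$ be the sum of $2j-1$ over the positions $j\in\{1,\dots,2n\}$ of the dense units of $K_i$. Then $W_i\ge(n+k_i)^2$, with equality when the dense units come first. By (11),
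$$2(W_i-n^2-2nk_i)+2a_i^2-b_i^2=2\big(W_i-(n+k_i)^2\big)+(k_i+a_i)^2 .$$
The left side is affine by Remark 2, and the right side is nonnegative. We require it to vanish for each $i$, which defines $F$.

On $F$, we have $k_i=-a_i$, $b_i=-2a_i$ and $a_{i+1}=2a_i-2z_i$. Since $a_5=a_0$, every $a_i$ is even. The integers $x_i=a_i/2$ have sum zero and satisfy (10). □

**Property 10.** *Every integer vector $(x_0,\dots,x_4)$ with sum zero and $|x_i|\le n/4$ arises from a plan of $F$.*

*Proof.* The values (10) lie in $[-n,n]$. Give them to the blocks, with the dense units first in each counter. A free block can add any amount in $[0,4nM]$ to the stock. Let the first add $(n+a_0)(M-1)$, and let the last add $(n+a_0)(M+1)$ before its extra demand. Then all the equations in the proof of Property 9 hold, and $I_T=0$.

All gaps are $r-1$ or $r$. There is a lot in period 1 and a lot in the last $r$ periods. Hence (3)–(5) hold, and it remains to check (2).

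Consider first the ends of the segments. In $A_i$ and $B_i$, the stock falls and then rises, and its lowest value is 0 or some $\mu_j\ge0$. In the other blocks, it does not fall before the extra demand. After that demand, it is either the stock entering an $A$ or $B$ switch, or $I_T=0$. So the stock is nonnegative at the end of every segment.

Inside a segment, the first lot covers all the unit demands. The only period that precedes the first lot of its segment is the first period of a late cell, which needs one item in stock. In $A_i$ and $B_i$, such a cell is entered with at least $M-1$ items. In $Z_i$, it is entered with at least $\mu_{i+1}\ge n-a_0\ge1$ items. □

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0\le Q<R$ and $T\ge800(R+1)^2$. There is an instance with positive integer demands of order $O(T^3)$ and integers $0<L<U=O(T^2)$ for which every exact formulation has size at least*
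$$\gamma_0\left(\frac{T}{(R+1)^2}\right)^4 .$$
*Every (min,+) program for this instance has at least half as many minimum operations. For fixed $Q<R$, both bounds are $\Omega(T^4)$.*

*Proof.* Let $V$ be the set of vectors $(x_0,\dots,x_3)$ that arise from plans of $F$. By Property 10, it contains the integer points of $[0,n/16]^4$, so $|V|\ge\max\{2,(n/16)^4\}$.

By (10), each form of (9) is a function of the value of a single switch. Remark 2 then gives an affine map that sends each plan of $F$ to its vector $\chi(x)$. A face of $P$ is the convex hull of the plans it contains, so this map sends $F$ onto $\Pi(V)$. By Properties 2, 7 and 8 and Theorem 1, every exact formulation has size at least
$$\mathrm{xc}(F)\ge\mathrm{xc}(\Pi(V))\ge\gamma(n/16)^4 .$$
Finally, $n\ge T/(100r^2)$. The statement on programs follows from Property 1. □

## 5 An $O(T^4)$ formulation

The matching upper bound uses the regeneration argument of [8, 10], expressed in cumulative production as in [14]. Put
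$$\Lambda=\{D_u+aL+bU:\ 0\le u\le T,\ a,b\in\mathbb Z,\ |a|,|b|\le T\}.$$

**Property 11.** *At a vertex of $P$, every cumulative production $y_t=X_1+\dots+X_t$ belongs to $\Lambda$.*

*Proof.* A vertex is a plan. Split $0,\dots,T$ into maximal runs within which the increments of $y$ belong to $\{0,L,U\}$. An increment between two runs lies strictly between $L$ and $U$. If a run contained no $u$ with $y_u=D_u$, all its values could be moved slightly up, and also slightly down, with $Y$ unchanged. The plan would then not be a vertex. So each run contains such a $u$, and the claim follows. □

The next property is the usual block decomposition for sliding window minima.

**Property 12.** *Let $G$ and $H$ be disjoint sets of nodes labelled by real numbers, and let $\lambda\le\lambda'$. There is an acyclic network from $G$ to $H$, with $O(|G|+|H|)$ arcs, in which $g$ reaches $h$ exactly when $\lambda\le h-g\le\lambda'$.*

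*Proof.* We only need distinct labels within each set, since equal labels can share an auxiliary node. If $\lambda=\lambda'$, use direct arcs. Otherwise, cut the real line into half-open intervals of length $\lambda'-\lambda$. In each interval, build an increasing chain and a decreasing chain of copies of its nodes of $H$, and join each copy to its original. The range $[g+\lambda,g+\lambda']$ consists of a final part of one interval and an initial part of the next. One arc from $g$ into an increasing chain reaches the first part, and one arc into a decreasing chain reaches the second. □

**Theorem 3.** *For every instance, $\mathrm{xc}(P)=O(T^4)$, and there is a (min,+) program with $O(T^4)$ operations. Both bounds become $O(T^3)$ if $L=0$ or $L=U$. If $Q=R$, then $\mathrm{xc}(P)=O(T)$. The constants are absolute.*

*Proof.* For each period $t$ and each $y\in\Lambda$, create a node $(t,y)^+$, and also a node $(t,y)^-$ if $y\ge D_{t-1}$. They represent the cumulative production just after and just before a lot in period $t$. Make the following connections:

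- the source to $(t,0)^-$ for $t\le R+1$;
- $(t,y)^-$ to $(t,y')^+$ for $L\le y'-y\le U$, using Property 12 once for each $t$;
- $(t,y)^+$ to $(t',y)^-$ for $Q+1\le t'-t\le R+1$, using Property 12 once for each $y$;
- $(t,y)^+$ to the sink for $t\ge T-R$ and $y\ge D_T$.

The network is acyclic and has $O(T|\Lambda|)$ arcs. Every path from the source to the sink gives a plan, and by Property 11 every vertex of $P$ is obtained in this way. Let $\phi^\pm_{ty}$ be the flow through $(t,y)^\pm$, taken as zero for an absent node. The equations
$$Y_t=\sum_y\phi^+_{ty},\qquad X_t=\sum_yy\,(\phi^+_{ty}-\phi^-_{ty})$$
map the polytope of unit flows onto $P$. That polytope has one inequality per arc, and the shortest path recursion is a (min,+) program of the same order. We have $|\Lambda|=O(T^3)$ in general, and $|\Lambda|=O(T^2)$ if $L=0$ or $L=U$.

If $Q=R$, the first lot determines $Y$, which leaves at most $r$ feasible set-up patterns. Each pattern has $O(T/r)$ lots, and its plans are described by two size bounds and one stock constraint per lot. Balas's formulation of a union of polytopes [2] then has size $O(T)$. □

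## 6 Conclusion

For fixed plus linear costs and any fixed window $Q<R$, exact formulations and (min,+) programs for the CLSP-MOQ-DTW have worst-case size $\Theta(T^4)$. The shortest path approach of [10] can thus be brought down to exponent 4 for these costs, and no further, even when all demands are positive. By Theorem 3, this exponent requires a positive minimum order quantity, a choice of lot sizes and a choice of gaps. A single period of slack in the window raises the worst-case formulation size from $O(T)$ to $\Theta(T^4)$.

Three questions remain open. An algorithm that branches on comparisons between costs falls outside Definition 2, and we do not know whether such an algorithm can run in $O(T^{4-\delta})$ time for some $\delta>0$. Our two bounds do not match when $R$ grows with $T$. Finally, the construction relies on constraint (4), so it does not determine the extension complexity of the problem without windows.
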